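# Polynomial-Size Sketches for Cyclic Joins and Tensor Networks Through Approximate Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of a join of $r$ relations, or equivalently the contraction of a network of $r$ tensors, can be estimated from linear sketches with error $\epsilon$ times the product of the Frobenius norms. The classical sketches grow exponentially with the number of joins. Polynomial size has been achieved for acyclic networks, but to our knowledge the cyclic case has remained open. We show that polynomial size suffices for every network. Similarly to the approximate factorization approach of Lu et al. (2024) in reinforcement learning, we replace each tensor by a factorized surrogate and control the resulting bias. We prove that the bias depends only on the injective norm of the factorization error, so it can be made small for every input. This yields two algorithms. The first has space and decoding time polynomial in $r$ and $1/\epsilon$. The second adds variance reduction and uses $\mathrm{poly}(r)/\epsilon^2$ counters. With a lower bound of $\Omega(r^2/\epsilon^2)$, this shows that the worst-case sketch size is $r^{\Theta(1)}/\epsilon^2$. We also obtain a deterministic polynomial-time algorithm that contracts any explicitly given network to the same accuracy.

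## 1 Introduction

Summing a product of tables over their shared indices is a basic operation in query optimization, subgraph counting, probabilistic inference and quantum simulation. When the tables are distributed or change over time, one would like to keep only a short linear summary of each. For two tables, $O(\epsilon^{-2})$ counters suffice, whatever their size (Alon et al., 1999). Dobra et al. (2002) extended this to acyclic queries with $t$ joins, using $2^{O(t)}\epsilon^{-2}$ counters per table. Their sketches therefore suffer from a curse of dimensionality in the number of joins.

Heddes et al. (2026) gave two further constructions. One handles arbitrary networks and has size exponential in $t$. The other has polynomial size and requires an acyclic network. The restriction is natural: in a tree, every subtree contracts to a single vector, which can be compressed recursively. In a network with many cycles, a partial contraction has many open indices, and each leads to a different table.

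A related difficulty arises in Markov decision processes with high-dimensional states. Lu et al. (2024) address it by *approximate factorization*. Without assuming that the transition kernel is a product, they estimate small factors from shared samples, multiply the estimates, and pay a bias proportional to the factorization error. In their setting the bias is a property of the instance and need not be small. The same obstacle seems to arise for joins, since most tensors are far from every factorized tensor in Frobenius norm. We show that a network cannot detect most of this distance.

### 1.1 Contributions

**Approximate Factorization of Arbitrary Networks.** Once parallel edges are merged, the rest of a network acts on each tensor as a mixture of product vectors. The bias of a surrogate is therefore controlled by the injective norm (Lemma 1). In that norm, every tensor has a good factorization of polynomial rank (Lemma 2).

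**Polynomial Space and Time.** We recover such factorizations from linear sketches and contract them in polynomial time (Theorem 1). Nothing is assumed about cycles, treewidth, arity or the data. The contraction step alone is deterministic and also handles open indices (Corollary 1).

**Variance Reduction and Optimal Dependence on Accuracy.** Combining many coarse surrogates with a few accurate ones reduces the size to $\mathrm{poly}(r)/\epsilon^2$ (Theorem 2), although decoding is then no longer efficient. Both the factor $\epsilon^{-2}$ and a polynomial dependence on $r$ are necessary (Theorem 3).

### 1.2 Related Work

**Sketches for Joins and Tensor Networks.** Besides the work above, Heddes et al. (2024) obtained fast updates for acyclic queries, with variance still exponential in $t$. Recursive sketches of tensor products are due to Ahle et al. (2020), and we use a chain version of their construction. Our basic hash is CountSketch (Charikar et al., 2002). Applying it separately to each index is also known (Shi and Anandkumar, 2019; Izenov et al., 2021), but leaves a table exponential in the arity.

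**Weak Regularity.** Approximation in a weak norm by a few product terms goes back to Frieze and Kannan (1999), and to de la Vega et al. (2005) for the injective norm of tensors. Lemma 1 is a Euclidean counterpart of the counting lemma for linear hypergraphs (Kohayakawa et al., 2010).

**Tensor Trains.** The sweep in Lemma 2 is the TT-SVD of Oseledets (2011). Related sweeps learn matrix product states (Cramer et al., 2010; Bakshi et al., 2025). Trains have also been computed from sketches, with guarantees in Frobenius norm (Kressner et al., 2023; Mahankali et al., 2024). We need a weaker guarantee that holds with small error for every tensor.

**Approximate Contraction.** Exact contraction takes time exponential in a width parameter of the graph (Markov and Shi, 2008). Arad and Landau (2010) give a quantum algorithm whose additive error is a product of operator norms, a finer scale than ours. Pan et al. (2020) contract arbitrary networks heuristically by merging and truncating trains. Our contraction step is of that kind, and we prove a worst-case guarantee for it.

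## 2 Model and Background

There are $r\ge2$ real tensors $T_1,\dots,T_r$. Each attribute $e$ has a finite domain $\mathcal X_e$. The tensor $T_v$ is indexed by a nonempty set $Z_v$ of attributes, called its scope, and each attribute lies in at least two scopes. Define
$$
J(T)=\sum_{x\in\prod_e\mathcal X_e}\ \prod_{v=1}^rT_v(x[Z_v]),\qquad \Lambda(T)=\prod_{v=1}^r\|T_v\|.
$$
Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm. If $T_v$ counts the tuples of relation $v$ by their join attributes, then $J(T)$ is the size of the join.

A *sketch* consists of random linear maps, one for each tensor, and a decoder. The maps may depend on the scopes and share randomness, but are independent of the entries. The *size* is the total number of stored linear measurements, or counters. The sketch is *$\epsilon$-accurate* if, for every input, the decoder's output satisfies
$$
\mathbb P\big(|\widehat J-J(T)|\le\epsilon\Lambda(T)\big)\ge2/3 .
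$$
This is the standard guarantee for join sketches. The median of $O(\log(1/\delta))$ independent copies fails with probability at most $\delta$.

We may assume that the attributes are the edges of a *simple graph* on $[r]$. Indeed, suppose an attribute lies in the scopes of $v_1,\dots,v_q$. Replace it by one copy for each pair $\{v_i,v_{i+1}\}$, and let a tensor holding two copies vanish unless they agree. Then merge all attributes joining the same pair into one attribute with the product domain. These steps only relabel entries and add zeros, so they preserve $J$ and every norm. We write $t\le\binom r2$ for the number of edges, $d_v$ for the degree of $v$, and $\Delta=\max_vd_v$. The indices, or *legs*, of $T_v$ are listed in increasing order of the neighbor they lead to.

A *CountSketch with $k$ rows* is a matrix $S$ whose column $x$ has a single nonzero entry $s(x)$, in row $h(x)$. Here $h$ is uniform on $[k]$ and pairwise independent. The signs $s(x)$ are uniform, four-wise independent, and independent of $h$. We round row counts up to powers of two, so that standard hash families with logarithmic seeds apply. Running times count real arithmetic operations, with symmetric eigendecomposition treated as a polynomial-time primitive.

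## 3 Approximate Factorization of Tensor Networks

### 3.1 Factorization Error and Bias

The *injective norm* of a tensor with $d$ legs is
$$
\|A\|_\otimes=\max_{\|f_1\|=\dots=\|f_d\|=1}|\langle A,f_1\otimes\dots\otimes f_d\rangle|\le\|A\|.
$$

**Definition 1.** A tensor $\widetilde A$ is a *$\rho$-surrogate* of $A$ if $\|A-\widetilde A\|_\otimes\le\rho\|A\|$ and $\|\widetilde A\|\le(1+\rho)\|A\|$.

**Lemma 1** (proof in Appendix D.1). *On a simple graph, every vertex $v$ satisfies*
$$
|J(T)|\le\|T_v\|_\otimes\prod_{u\ne v}\|T_u\|. \tag{1}
$$
*Consequently, if each $\widetilde T_v$ is a $\rho_v$-surrogate of $T_v$, then*
$$
|J(\widetilde T)-J(T)|\le\Big(\prod_v(1+\rho_v)-1\Big)\Lambda(T). \tag{2}
$$

### 3.2 Factorization into Trains

A *train of rank $R$* is a tensor of the form
$$
A(x_1,\dots,x_d)=A_1[x_1]A_2[x_2]\cdots A_d[x_d].
$$
The matrices have at most $R$ rows and columns, the first has one row, and the last has one column. The arrays $A_j$ are its *cores*.

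For any tensor $A$, let $A^{(j)}$ be the matrix whose rows are indexed by the first $j$ legs and whose columns are indexed by the rest. A *sweep of rank $R$* starts from $U_0=1$ and performs the following steps for $j=1,\dots,d$.

1. Put $F_j=U_{j-1}\otimes I$, where $I$ acts on leg $j$, and let $M_j=F_j^\top A^{(j)}$.
2. Obtain a symmetric estimate $G_j$ of $M_jM_j^\top$.
3. Let the columns of $Q_j$ be orthonormal eigenvectors for the $R$ largest eigenvalues of $G_j$, or for all of them if there are fewer. Put $U_j=F_jQ_j$.

Each $U_j$ has orthonormal columns. For every vector $c$, the tensor $U_dc$ is a train of rank $R$, with cores read off from $Q_1,\dots,Q_{d-1},Q_dc$.

**Lemma 2** (proof in Appendix D.2). *If $\|G_j-M_jM_j^\top\|_{\rm op}\le\|A\|^2/R$ for all $j$, then*
$$
\|A-U_dU_d^\top A\|_\otimes\le\sqrt{3d/R}\,\|A\|.
$$

### 3.3 An Illustrative Example

For a triangle, $J=\operatorname{tr}(ABC)$, and (1) reads $|J|\le\|A\|_{\rm op}\|B\|\|C\|$. The matrix $A=I_n/\sqrt n$ has no good low-rank approximation in Frobenius norm. Even so, replacing it by zero changes $J$ by at most $\Lambda/\sqrt n$.

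Simplicity of the graph is essential. If two copies of this $A$ share both legs, then $J=1$. After the legs are merged, $A$ is a vector and its injective norm is $1$.

## 4 Sketching through Structure: Edge-Wise Hashing

The classical estimator draws one sign vector per edge, multiplies the resulting counters, and averages over independent repetitions. If every tensor is a product of constant unit vectors of length $n$, one repetition has second moment $(3-2/n)^t$.

We instead estimate each factor before multiplying, as in the product estimator of Lu et al. (2024). For each edge $e$, draw an independent CountSketch $S_e$ with $m$ rows and apply it to leg $e$ of both incident tensors. Call the result the *hashed network* $T'$.

**Lemma 3** (proof in Appendix D.3). *We have $\mathbb EJ(T')=J(T)$, and*
$$
\operatorname{Var}J(T')\le\big((1+2/m)^t-1\big)\Lambda(T)^2,\qquad \mathbb E\Lambda(T')^2\le(1+2/m)^t\Lambda(T)^2 .
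$$

Thus $m=O(t)$ gives variance $O(\Lambda^2)$, independently of the domains. The tensor $T'_v$ still has $m^{d_v}$ entries, so both algorithms below apply a second linear sketch to it. An update to one entry of $T_v$ changes one entry of $T'_v$ and is passed on directly.

## 5 Polynomial-Time Sketching with Approximate Factorization

### 5.1 Algorithm Design

A *chain sketch* on $j$ legs is the matrix $K_j$ defined by $K_0=1$ and $K_i=S_i(K_{i-1}\otimes I_m)$, where the $S_i$ are independent CountSketches with $k$ rows. It can be applied to a train without expanding the train.

**Algorithm 1: Sketching with Factorized Surrogates**

Take $m\ge160t/\epsilon^2$, $R=\lceil4096r^3/\epsilon^2\rceil$ and $k\ge2640\,r\Delta^2mR^3$, with $m$ and $k$ the smallest such powers of two.

1. *Sketch.* For each $A=T'_v$, with $d=d_v$, and each $j\le d$, store $Y_j=H_jA^{(j)}W_j^\top$. Here $H_j$ is a chain sketch on the first $j$ legs. For $j<d$, $W_j$ is a CountSketch with $k$ rows on the remaining legs, and $W_d=1$. All these matrices are independent.
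2. *Recover.* For each $v$, run a sweep of rank $R$ with $\widehat M_j=(H_jF_j)^\top Y_j$ and $G_j=\widehat M_j\widehat M_j^\top$. Put $\widetilde T_v=U_dQ_d^\top\widehat M_d$.
3. *Contract.* Apply Algorithm 2 to $\widetilde T$.

**Algorithm 2: Contraction of a Network of Rank-$R$ Trains**

Make the graph complete by adding edges of dimension one, with identity cores. While at least three vertices remain, repeat the following steps.

1. *Fuse.* Contract the first two tensors along their common edge to obtain a new first tensor $C$. Merge the two edges from $C$ to each other vertex $w$.
2. *Shrink the edges.* For each $w$, the first core of $T_w$ is now a matrix with at most $R$ columns, whose rows are indexed by the merged edge. Factor it as $V_wB_w$, where $V_w$ has at most $R$ orthonormal columns. Replace the core by $B_w$, and apply $V_w^\top$ to the corresponding leg of $C$.
3. *Refactorize.* Run a sweep of rank $R$ on $C$ with $G_j=M_jM_j^\top$, and replace $C$ by $U_dU_d^\top C$.

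Return the inner product of the last two tensors.

### 5.2 Complexity Guarantees

The next two results are proved in Appendix B.

**Theorem 1.** *For every network and every $\epsilon\in(0,1)$, Algorithm 1 is an $\epsilon$-accurate sketch. Its size and decoding time are polynomial in $r$ and $1/\epsilon$, independently of the domains. An update to one entry of $T_v$ takes $O(d_v^2)$ hash evaluations and changes $d_v$ counters.*

For the next statement, each tensor may also have an open leg that is not summed over. The contraction is then a tensor $O(T)$.

**Corollary 1.** *Suppose the tensors are given as lists of their nonzero entries. A deterministic algorithm, running in time polynomial in the input length and $1/\epsilon$, returns a train $\widehat O$ with $\|\widehat O-O(T)\|\le\epsilon\Lambda(T)$.*

**Comparison with Earlier Bounds.** On a complete graph, the bound for the general sketch of Heddes et al. (2026) is $2^{\Theta(r^2)}\epsilon^{-2}$, and their polynomial construction does not apply. Theorem 1 gives polynomial space and time on all graphs.

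**Trade-Off Between Bias and Size.** Rank $R$ gives bias $O(\sqrt{r^3/R})\Lambda$ on every input, so no residual term depends on how well the data factorize. We have not optimized the exponents, and the parameters above give size $O(r^{30}\epsilon^{-16})$. The next section obtains a much smaller size.

## 6 Variance-Reduced Sketching with Approximate Factorization

### 6.1 Algorithm Design

By Lemma 1, it suffices to learn the norm of each tensor and its inner products with product vectors. One set of counters can serve all these measurements at once.

For $A\in(\mathbb R^m)^{\otimes d}$, take a $1/(2d)$-net of the unit sphere of $\mathbb R^m$ with at most $(5d)^m$ points. Let $\mathcal N$ be the set of $d$-fold tensor products of its points. The procedure $\mathrm{Fit}(A,\delta)$ is as follows.

1. Let $q$ be the smallest odd integer with $q\ge5$ and $2^{q/2}\ge|\mathcal N|+1$. Store $S_1A,\dots,S_qA$, for independent CountSketches with $1152/\delta^2$ rows, rounded up.
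2. Compute $b=\operatorname{median}_i\|S_iA\|$ and $a_f=\operatorname{median}_i\langle S_iA,S_if\rangle$ for $f\in\mathcal N$.
3. Return a minimizer of $\max_{f\in\mathcal N}|\langle B,f\rangle-a_f|$ over $\|B\|\le b$, breaking ties by least norm.

Hashing and fitting each to accuracy $\epsilon$ would cost a factor $\epsilon^{-4}$. We therefore use levels whose costs grow by factors of four, like the variance-reduced epochs of Lu et al. (2024). The levels are combined by multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

**Algorithm 3: Variance-Reduced Sketching**

Let $m$ be the power of two in $[2t,4t)$, and put
$$
L=\min\{\lceil\log_2(16/\epsilon)\rceil,\ \Delta\log_2m\}.
$$
Given a hashed network $T'$, let $J_\tau$ be the exact contraction of the tensors $\mathrm{Fit}(T'_v,2^{-\tau}/r)$, obtained independently for each $v$. If $\tau=\Delta\log_2m$, instead store $T'$ in full and put $J_\tau=J(T')$.

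1. Define $D_0=J_0$ and $D_\tau=J_\tau-J_{\tau-1}$ for $1\le\tau\le L$. The two terms of a difference use the same hashed network.
2. For each $\tau$, keep $N_\tau=\lceil1000(L+1)4^{-\tau}\epsilon^{-2}\rceil$ copies of the counters needed for $D_\tau$. All copies use independent randomness, including the edge hashes.
3. Return $\widehat J=\sum_{\tau=0}^L\overline D_\tau$, where $\overline D_\tau$ is the average of the copies at level $\tau$.

### 6.2 Complexity Guarantees

Theorem 2 is proved in Appendix C, and Theorem 3 in Appendix E.

**Theorem 2.** *For every network and every $\epsilon\in(0,1)$, Algorithm 3 satisfies $\mathbb E(\widehat J-J(T))^2\le\epsilon^2\Lambda(T)^2/4$. It is therefore $\epsilon$-accurate. Its size is*
$$
O\!\left(\frac{r^2t^2\log(2\Delta)}{\epsilon^2}\,\min\{\log(2/\epsilon),\ \Delta\log(2t)\}^2\right).
$$

**Theorem 3.** *Let $\epsilon\le1/10$, and suppose the graph has a perfect matching. If the domains are sufficiently large, every $\epsilon$-accurate sketch has size at least $r^2/(100\epsilon^2)$.*

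**The Worst-Case Size.** The two theorems place the optimal size, in the worst case over networks of $r$ tensors, between
$$
\Omega(r^2/\epsilon^2)\quad\text{and}\quad O(r^8\log^3r/\epsilon^2).
$$
For odd $r$, add one vertex holding a fixed unit vector to obtain the lower bound. That bound already holds for paths, so cycles increase the worst-case size by at most a polynomial factor in $r$.

## 7 Conclusion

Approximate factorization removes the exponential dependence on the number of joins from linear sketching, for all networks and all inputs. Two quantitative questions remain open. We have not determined the exact exponent of $r$. We also do not know whether size $\mathrm{poly}(r)/\epsilon^2$ and polynomial decoding time can be achieved together, since the decoder of Algorithm 3 takes exponential time as stated.

# Appendices

## A Preliminary Lemmas

**Lemma A.1** (a case of Finner, 1992). *Every network on a graph satisfies $|J(T)|\le\Lambda(T)$. Isolated vertices, carrying scalars, are allowed.*

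*Proof.* Take absolute values of all entries, and apply Cauchy–Schwarz to the sum over one edge $uv$. This deletes the edge and replaces $T_u$ and $T_v$ by their Euclidean norms along it. The norms of both tensors are unchanged. Repeat until no edge remains. ∎

**Lemma A.2.** *Let $S$ be a CountSketch with $k$ rows, and let $C,X,Y$ be fixed matrices of compatible sizes.*

*(a) $\langle C,S^\top S\rangle$ has mean $\operatorname{tr}C$ and variance at most $2\|C\|^2/k$.*

*(b) $\langle SX,SY\rangle$ has mean $\langle X,Y\rangle$ and variance at most $2\|X\|^2\|Y\|^2/k$.*

*(c) $\mathbb E\|SX\|^2\|SY\|^2\le(1+2/k)\|X\|^2\|Y\|^2$, even if $X$ and $Y$ have different numbers of columns.*

*Proof.* We have
$$
\langle C,S^\top S\rangle-\operatorname{tr}C=\sum_{x<y}(C_{xy}+C_{yx})\,s(x)s(y)\,\mathbf 1\{h(x)=h(y)\}.
$$
The terms are centered and uncorrelated. The variance is thus $k^{-1}\sum_{x<y}(C_{xy}+C_{yx})^2\le2\|C\|^2/k$, proving (a). For (b), take $C=XY^\top$. For (c), bound the covariance of $\|SX\|^2$ and $\|SY\|^2$ by the product of their standard deviations, and use (b). ∎

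**Lemma A.3.** *Let $(X_i)$ be a martingale and $(\lambda_i)$ an adapted process, both with deterministic initial values. Suppose that, given the past, $X_i$ has variance at most $\beta\lambda_{i-1}^2$ and $\lambda_i^2$ has mean at most $(1+\beta)\lambda_{i-1}^2$. Then*
$$
\mathbb E\lambda_j^2\le(1+\beta)^j\lambda_0^2,\qquad \operatorname{Var}X_j\le\big((1+\beta)^j-1\big)\lambda_0^2 .
$$

*Proof.* The first bound follows by induction. Martingale increments are orthogonal, so $\operatorname{Var}X_j\le\sum_{i=1}^j\beta(1+\beta)^{i-1}\lambda_0^2$. ∎

We will repeatedly use $e^x-1\le2x$ for $0\le x\le1$.

## B Proof of Theorem 1 and Corollary 1

The error has three sources: hashing, recovery and contraction. Lemma 3 controls the first, and the following lemmas control the others.

**Lemma B.1** (proof in Appendix D.4). *Fix $A\in(\mathbb R^m)^{\otimes d}$ and $p\in(0,1)$, and let $k\ge264d^2mR^3/p$. With probability at least $1-p$, Steps 1 and 2 of Algorithm 1 return a $2\sqrt{d/R}$-surrogate of $A$. Recovery takes $\mathrm{poly}(d,m,R,k)$ time.*

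**Lemma B.2** (proof in Appendix D.5). *Given a network $T$ of rank-$R$ trains with edge dimensions at most $m$, Algorithm 2 runs in $\mathrm{poly}(r,m,R)$ time and has error at most $\sqrt{3r^3/R}\,\Lambda(T)$.*

*Proof of Theorem 1.* Write $\Lambda=\Lambda(T)$ and $\Lambda'=\Lambda(T')$. The choice of $m$ gives
$$
(1+2/m)^t-1\le4t/m\le\epsilon^2/40.
$$
By Lemma 3 and the inequalities of Chebyshev and Markov, each of the bounds
$$
|J(T')-J(T)|\le\epsilon\Lambda/2,\qquad \Lambda'\le4\Lambda
$$
fails with probability at most $1/10$. Condition on $T'$ and apply Lemma B.1 with $p=1/(10r)$. Except with probability $1/10$, every $\widetilde T_v$ is a $2\sqrt{r/R}$-surrogate of $T'_v$.

Suppose all three events hold, which has probability at least $7/10$. Put $\kappa=\sqrt{r^3/R}\le\epsilon/64$. By (2) and Definition 1,
$$
|J(\widetilde T)-J(T')|\le(e^{2\kappa}-1)\Lambda'\le4\kappa\Lambda',\qquad \Lambda(\widetilde T)\le e^{2\kappa}\Lambda'\le2\Lambda'.
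$$
Lemma B.2 adds an error of at most $2\sqrt3\,\kappa\Lambda'\le4\kappa\Lambda'$. The total error is at most $\epsilon\Lambda/2+32\kappa\Lambda\le\epsilon\Lambda$.

There are at most $2tk^2$ counters, with $k=O(r^{14}\epsilon^{-8})$. The decoding time follows from the two lemmas. Every matrix used in the sketch has one nonzero entry per column. An update therefore changes one entry of each $Y_j$, which is located with $O(d_v)$ hash evaluations. ∎

*Proof of Corollary 1.* Restrict each domain to the values that occur in the input. A tensor with $N$ nonzero entries is a sum of $N$ product tensors, hence an explicit train of rank $N$. Choose $R$ at least as large as each such $N$ and as $3(r+1)^3/\epsilon^2$.

Attach the open legs to an extra vertex $o$, placed last, carrying an arbitrary unit tensor $T_o$. The enlarged network has value $\langle O(T),T_o\rangle$.

Run Algorithm 2 with one change, in Step 2 for $w=o$. The fused tensor $C$ is a train of rank $R^2$, so its fibers along its last leg lie in a space of dimension at most $R^2$, read off from its last core. Let $V_o$ be an orthonormal basis of that space, and apply $V_o^\top$ to this leg of both $C$ and $T_o$. This preserves the value and increases no norm. The proof of Lemma B.2 therefore still applies, with this edge having dimension at most $R^2$.

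No choice made by the algorithm depends on $T_o$, so we need only record the matrices $V_o$. Together with the final vector at the first vertex, they form a train $\widehat O$, and the returned value would be $\langle\widehat O,T_o\rangle$. Hence $|\langle\widehat O-O(T),T_o\rangle|\le\epsilon\Lambda(T)$ for every unit tensor $T_o$. Taking the supremum proves the claim. ∎

## C Proof of Theorem 2

**Lemma C.1** (proof in Appendix D.6). *For $\delta\in(0,1]$, $\mathrm{Fit}(A,\delta)$ uses $O(dm\log(2d)/\delta^2)$ counters. It returns a $\rho$-surrogate of $A$, for a random $\rho\ge0$ with $\mathbb E\rho^2\le\delta^2$.*

Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$ and $\Lambda=\Lambda(T)$.

**Step 1: Error at one level.** Given $T'$, the errors $\rho_v$ at level $\tau$ are independent. Expanding the product and applying Minkowski's inequality gives, conditionally on $T'$,
$$
\Big\|\prod_v(1+\rho_v)-1\Big\|_{L^2}\le\sum_{\emptyset\ne U\subseteq[r]}\ \prod_{v\in U}\|\rho_v\|_{L^2}\le(1+2^{-\tau}/r)^r-1\le2\cdot2^{-\tau}.
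$$
Since $m\ge2t$, Lemma 3 gives $\mathbb E\Lambda(T')^2\le e\Lambda^2$. By (2),
$$
\|J_\tau-J(T')\|_{L^2}\le4\cdot2^{-\tau}\Lambda. \tag{3}
$$
This also holds at the level where $T'$ is stored in full.

**Step 2: Variance.** By (3) and Lemma 3, $\|D_0-J(T)\|_{L^2}\le(4+\sqrt{e-1})\Lambda\le6\Lambda$. For $\tau\ge1$, the two terms of $D_\tau$ share $T'$, so (3) gives $\|D_\tau\|_{L^2}\le12\cdot2^{-\tau}\Lambda$. By independence,
$$
\operatorname{Var}\widehat J\le\sum_{\tau=0}^L\frac{144\cdot4^{-\tau}\Lambda^2}{N_\tau}\le0.144\,\epsilon^2\Lambda^2 .
$$

**Step 3: Bias.** The expectations telescope to $\mathbb E\widehat J=\mathbb EJ_L$. If $L=\Delta\log_2m$, this equals $J(T)$. Otherwise (3) bounds the bias by $4\cdot2^{-L}\Lambda\le\epsilon\Lambda/4$. The mean squared error is thus at most $(0.144+1/16)\epsilon^2\Lambda^2\le\epsilon^2\Lambda^2/4$.

**Step 4: Size.** Since $\sum_vd_v=2t$, one copy of $D_\tau$ uses $O(r^2t^2\log(2\Delta)4^\tau)$ counters. Full storage respects this bound, because $m^{d_v}\le2^\tau$ at that level. Finally, $4^L\le1024/\epsilon^2$, so $\sum_\tau N_\tau4^\tau=O(L^2/\epsilon^2)$. ∎

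## D Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Let $y$ assign values to all edges not incident to $v$. If $u$ is a neighbor of $v$, fixing $y$ leaves exactly one free leg of $T_u$, because the graph is simple. Call the resulting vector $f_u^y$, and put $g_u(y)=\|f_u^y\|$. For every other $u\ne v$, put $g_u(y)=|T_u(y[Z_u])|$. Then
$$
|J(T)|\le\sum_y\Big|\Big\langle T_v,\bigotimes_{u\sim v}f_u^y\Big\rangle\Big|\prod_{u\ne v,\ u\not\sim v}g_u(y)\le\|T_v\|_\otimes\sum_y\prod_{u\ne v}g_u(y).
$$
The $g_u$ form a network on the graph with $v$ deleted, and $\|g_u\|=\|T_u\|$. Lemma A.1 now gives (1).

For (2), replace the tensors one at a time. By multilinearity and (1), replacing $T_v$ changes the value by at most $\rho_v\prod_{u<v}(1+\rho_u)\Lambda(T)$. These terms sum to the right side of (2). ∎

### D.2 Proof of Lemma 2

Assume $\|A\|=1$. Let $P_j=U_jU_j^\top\otimes I$, where $I$ acts on the legs after $j$. These are orthogonal projections with decreasing ranges, and $P_0=I$. Hence
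$$
\Pi_j=P_{j-1}-P_j=F_j(I-Q_jQ_j^\top)F_j^\top\otimes I
$$
are mutually orthogonal projections summing to $I-P_d$.

Since $\operatorname{tr}M_jM_j^\top\le1$, the $(R+1)$-st largest eigenvalue of $M_jM_j^\top$, if there is one, is at most $1/R$. By Weyl's inequality, that of $G_j$ is at most $2/R$. Thus every $w$ orthogonal to the columns of $Q_j$ satisfies
$$
\|M_j^\top w\|^2\le w^\top G_jw+\|w\|^2/R\le3\|w\|^2/R .
$$

Let $f=f_{\le j}\otimes f_{>j}$ be a product of unit vectors, and put $w_j=(I-Q_jQ_j^\top)F_j^\top f_{\le j}$. Then $\Pi_jf=F_jw_j\otimes f_{>j}$, so $\sum_j\|w_j\|^2=\sum_j\|\Pi_jf\|^2\le1$. Therefore
$$
|\langle A-P_dA,f\rangle|=\Big|\sum_jw_j^\top M_jf_{>j}\Big|\le\sqrt{3/R}\sum_j\|w_j\|\le\sqrt{3d/R}. \qquad ∎
$$

### D.3 Proof of Lemma 3

Hash the edges one at a time. Let $T$ denote the current network, and let $e=uv$ be the next edge. Let $C_{xy}$ be the contraction over all other edges, with leg $e$ fixed to $x$ in $T_u$ and to $y$ in $T_v$. Before hashing, the value is $\operatorname{tr}C$. Afterwards it is $\langle C,S_e^\top S_e\rangle$.

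By Lemma A.1,
$$
|C_{xy}|\le\|T_u(x,\cdot)\|\,\|T_v(y,\cdot)\|\prod_{w\ne u,v}\|T_w\|,
$$
so $\|C\|\le\Lambda(T)$. By Lemma A.2(a), the step preserves the mean and has conditional variance at most $2\Lambda(T)^2/m$. By Lemma A.2(c), it multiplies $\Lambda^2$ by at most $1+2/m$ in conditional expectation. Apply Lemma A.3. ∎

### D.4 Proof of Lemma B.1

A chain sketch $H$ on $j\le d$ legs is a composition of $j$ independent maps of the form $S_i\otimes I$. Each acts on a tensor as left multiplication of an unfolding by $S_i$. Lemmas A.2(b), A.2(c) and A.3 therefore give, for fixed vectors $a$ and $b$,
$$
\mathbb E\big(\langle Ha,Hb\rangle-\langle a,b\rangle\big)^2\le\big((1+2/k)^j-1\big)\|a\|^2\|b\|^2\le\frac{4d}{k}\|a\|^2\|b\|^2. \tag{4}
$$

If $A=0$ the output is zero, so assume $\|A\|=1$. Condition on the sketches with index less than $j$. Then $F_j$ is fixed and has at most $Rm$ orthonormal columns. Put $N_j=M_jW_j^\top$.

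Apply (4) to each pair consisting of a column of $F_j$ and a column of $A^{(j)}W_j^\top$, and use $\mathbb E\|A^{(j)}W_j^\top\|^2=1$. Also apply Lemma A.2(b) to each pair of rows of $M_j$. This gives
$$
\mathbb E\|\widehat M_j-N_j\|^2\le\frac{4dRm}{k},\qquad \mathbb E\|N_jN_j^\top-M_jM_j^\top\|^2\le\frac2k .
$$
For $j=d$ the second quantity is zero. By Markov's inequality, the bounds
$$
\|\widehat M_j-N_j\|\le\frac1{8R},\qquad \|N_jN_j^\top-M_jM_j^\top\|\le\frac1{2R} \tag{5}
$$
hold except with probability $(256dmR^3+8R^2)/k\le p/d$. With probability at least $1-p$, they hold for all $j$.

On this event $\|N_j\|_{\rm op}^2\le3/2$, and hence
$$
\|G_j-M_jM_j^\top\|_{\rm op}\le\frac{2\sqrt{3/2}+1/8}{8R}+\frac1{2R}\le\frac1R .
$$
So Lemma 2 applies. Moreover, $N_d=M_d$ and $U_d^\top A=Q_d^\top M_d$. By (5), the output $\widetilde A$ is within Euclidean distance $1/(8R)$ of $U_dU_d^\top A$. Thus
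$$
\|\widetilde A\|\le1+\frac1{8R},\qquad \|A-\widetilde A\|_\otimes\le\sqrt{\frac{3d}R}+\frac1{8R}\le2\sqrt{\frac dR}.
$$

For the running time, let $K_0,\dots,K_j=H_j$ be the stages of the chain. Then
$$
K_iU_i=S_i\big((K_{i-1}U_{i-1})\otimes I\big)Q_i\quad(i<j),\qquad H_jF_j=S_j\big((K_{j-1}U_{j-1})\otimes I\big).
$$
All matrices in this recursion have polynomial size, and $U_i$ itself is never formed. ∎

### D.5 Proof of Lemma B.2

We maintain the following invariant:

- The graph is complete and simple.
- Every tensor is a train of rank $R$, with legs in neighbor order.
- Edges at the first vertex have dimension at most $\max(m,R)$, and all others at most $m$.
- The product of the norms is at most its initial value $\Lambda$.

**Fuse.** The common edge is the first leg of both trains. If their cores are $A_i$ and $B_i$, the fused tensor has cores $A_i[x]\otimes B_i[y]$ for $i\ge2$, with the row vector $\sum_zA_1[z]\otimes B_1[z]$ absorbed into the first of them. It is therefore a train of rank $R^2$. By Cauchy–Schwarz, its norm is at most the product of the two norms. In every other train, the merged legs are the first two, so we multiply its first two cores. The value is unchanged.

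**Shrink the edges.** This step moves $V_w$ from one end of an edge to the other, so it preserves the value. Since $V_w$ has orthonormal columns, $\|T_w\|$ is unchanged and $\|C\|$ does not increase. The edge now has dimension at most $R$.

**Refactorize.** An orthogonal projection does not increase $\|C\|$. By Lemma 2 and (1), the value changes by at most $\sqrt{3r/R}\,\Lambda$. The invariant is restored.

To implement the sweep, write $C^{(j)}=X_jZ_j$, where $X_j$ comes from the first $j$ cores and $Z_j$ from the rest. Then
$$
M_jM_j^\top=(F_j^\top X_j)(Z_jZ_j^\top)(F_j^\top X_j)^\top .
$$
The matrices $F_j^\top X_j$ and $Z_jZ_j^\top$ have polynomial size. They are computed one core at a time, from the left and from the right respectively.

There are fewer than $r$ iterations, which gives both the error bound and the running time. ∎

### D.6 Proof of Lemma C.1

Since $|\mathcal N|\le(5d)^{dm}$, we have $q=O(dm\log(2d))$, which gives the size. Rounding the factors of a unit product vector to the net, one at a time, changes its inner product with a tensor $B$ by at most $\|B\|_\otimes/2$ in total. Hence
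$$
\|B\|_\otimes\le2\max_{f\in\mathcal N}|\langle B,f\rangle|. \tag{6}
$$

If $A=0$ the output is zero, so assume $\|A\|=1$. Put
$$
\xi=\max\Big\{|b-1|,\ \max_{f\in\mathcal N}|a_f-\langle A,f\rangle|\Big\}.
$$
The tensor $bA$ is feasible and has objective value at most $2\xi$. The output therefore satisfies $|\langle\widetilde A-A,f\rangle|\le3\xi$ on $\mathcal N$, and $\|\widetilde A\|\le1+\xi$. By (6), it is a $\rho$-surrogate with $\rho=6\xi$.

Let $k$ be the number of rows, and let $u\ge4$. By Lemma A.2(b), each individual estimate errs by more than $u/\sqrt k$ with probability at most $2/u^2$. For the norm, this uses $|\|SA\|-1|\le|\|SA\|^2-1|$. A median errs by that much only if at least half of its $q$ inputs do, which has probability at most $2^q(2/u^2)^{q/2}$. A union bound over the $|\mathcal N|+1\le2^{q/2}$ medians gives
$$
\mathbb P(\sqrt k\,\xi>u)\le(4/u)^q\le(4/u)^4 .
$$
Thus $k\,\mathbb E\xi^2\le16+\int_4^\infty2u(4/u)^4\,du=32$, and $\mathbb E\rho^2\le1152/k\le\delta^2$. ∎

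## E Proof of Theorem 3

We use Gaussian inputs, a standard method for sketching lower bounds (see Li et al., 2014). Suppose a sketch has size $K<r^2/(100\epsilon^2)$.

For each edge $i$ of the matching, draw an independent $g_i\sim N(0,I_n)$. Give both endpoints the vector $\sigma g_i$ on that edge, tensored with the first basis vector on every other leg. Then
$$
J(T)=\Lambda(T)=\sigma^r\prod_{i=1}^{r/2}\|g_i\|^2,
$$
and $J(T)/n^{r/2}\to\sigma^r$ in probability as $n\to\infty$.

Consider $\sigma_0=1$ and $\sigma_1=(1+4\epsilon)^{1/r}$. Since $1+\epsilon<(1-\epsilon)(1+4\epsilon)$, thresholding an $\epsilon$-accurate estimate identifies $\sigma$ with probability at least $2/3-o(1)$ in each case. The two joint laws of the sketch's randomness and its counters must then have total variation distance at least $1/3-o(1)$. The $o(1)$ term does not depend on the sketch.

Given the sketch's randomness, the counters are a linear image of $\sigma(g_i)_i$ of rank at most $K$. They are therefore a fixed function of at most $K$ independent $N(0,\sigma^2)$ variables. Since $\sigma_1^2-1\le8\epsilon/r$, the relative entropy between the two laws is at most
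$$
\frac K2\big(\sigma_1^2-1-\ln\sigma_1^2\big)\le\frac K4(\sigma_1^2-1)^2\le\frac{16K\epsilon^2}{r^2}<0.16 .
$$
By Pinsker's inequality, their total variation distance is below $0.29$. This is a contradiction for large $n$. ∎
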